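# Which Two-Sample Tests Can Grow a Distributional Random Forest?

Claude

*Autonomous unpublished manuscript*

## Abstract

A Distributional Random Forest splits each node where a two-sample statistic finds the largest change in the response distribution. The method was proposed for use with any statistic that detects a broad range of changes. We show that this is not enough, and determine exactly which integral probability metrics can be used. Against the usual additive benchmark for greedy trees, the forest is consistent if and only if the point masses form a separable set under the metric. It is uniformly consistent if and only if a Littlestone-type dimension is finite at every scale. The MMD satisfies both conditions, as does the Wasserstein distance on bounded sets. For continuous responses, the Kolmogorov–Smirnov statistic, every other supremum over sets, and the MMD with optimized bandwidth satisfy neither: the forest can ignore a relevant covariate however large the sample is. We also find the exact order of mutual information between covariates and response that such statistics tolerate.

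## 1. Introduction

When a response depends on several covariates, a tree must decide in which order to examine them. The Distributional Random Forest (DRF) of Ćevid et al. (2022) leaves this decision to a two-sample statistic, which compares the responses on the two sides of each candidate split. The resulting forest weights estimate the conditional distribution of $\mathbf Y$ given $\mathbf X$ and can be reused for any target. The default statistic is based on the Maximum Mean Discrepancy (MMD). Other statistics are explicitly allowed, and power and computing time are given as the criteria for choosing one.

A tree, however, applies its statistic repeatedly, and this creates a further requirement. Let $X_1,X_2$ be independent and uniform on $[0,1]$, and let

$$Y_1=X_1,\qquad Y_2=\beta X_2+N(0,1). \tag{1}$$

Suppose we use the bivariate Kolmogorov–Smirnov statistic. Halving a node along $X_1$ separates the responses perfectly, so the statistic takes its largest possible value. The same is true in both children, however narrow they become. The tree never reaches $X_2$, and the forest misses the linear function $\mathbb E[Y_2\mid\mathbf X]$, whatever the size of $\beta$.

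A splitting statistic must therefore become small once a covariate has been resolved finely enough. In this paper we ask which statistics have this property. The answer depends only on the values of the statistic at pairs of samples of size one.

### 1.1 Related work and our contribution

Several distributional splitting criteria have been studied, including Wasserstein distances (Du et al., 2021), the Wilcoxon statistic (Shi et al., 2026) and the criteria compared by Koemen (2026). Consistency results for distributional forests usually bypass the criterion. Ćevid et al. (2022), following Wager and Athey (2018), assume that every covariate is split with probability bounded below at every node. Meinshausen (2006) makes a similar assumption, and Shi et al. (2026) impose a condition directly on the weights.

For the CART criterion, greedy splitting itself has been analyzed. Scornet et al. (2015) prove consistency for additive models, Klusowski and Tian (2024) give an oracle inequality relative to additive functions, and Chi et al. (2022) work under a condition of sufficient impurity decrease. The CART gain is the decrease of an impurity, so the gains in a tree have a bounded sum. Angelim and Leite (2026) assume such a bound for conditional density trees. A general two-sample statistic comes with no impurity, and we know of no earlier necessary and sufficient condition on a splitting statistic.

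We borrow several ideas. The comparison with an additive function through its covariance with the response is that of Klusowski and Tian (2024). The dimension in Theorem 2 is the sequential fat-shattering dimension of the dual class (Littlestone, 1988; Rakhlin et al., 2015). Lemma 10 uses the covering argument of Ben-David et al. (2009) and Rakhlin et al. (2015). Our two conditions have counterparts in Banach space theory, namely the construction of infinite trees in nonseparable duals (Stegall, 1975) and the renorming theorems of Enflo (1972) and Pisier (1975). Our proofs adapt these ideas.

Our contribution has three parts. First, we characterize the statistics that give a consistent greedy forest. The positive half covers all square-integrable targets and dependent covariates, without forced random splits. Second, we characterize uniform consistency and show that it requires an approximate impurity. This is a converse to the connection between the MMD and CART in Theorem 1 of Ćevid et al. (2022). Finally, we determine how much dependence the remaining statistics tolerate, and we classify the common choices.

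## 2. Method

We observe $n$ independent copies of $(\mathbf X,\mathbf Y)\in\mathbb R^p\times\mathcal Y$. Here $p\ge2$ is fixed and $\mathcal Y$ is a standard Borel space with at least two points, such as $\mathbb R^d$. By a *law* we mean any joint distribution under which each $X_j$ has a continuous distribution function.

### 2.1 Forest Building

The number of trees is arbitrary. Each tree is grown as follows.

**(T1)** (*Honesty*) The tree receives two disjoint random subsamples of size $s=s_n\to\infty$. The first builds the tree and the second populates its leaves.

**(T2)** (*Leaf size*) A node with fewer than $5\kappa$ building points is a leaf. A split $C_L=\{X_j\le l\}$, $C_R=\{X_j>l\}$ of any other node is *admissible* if each child has at least $\kappa$ building points. We assume that $\kappa=\kappa_n$ satisfies $\kappa/\log s\to\infty$ and $\kappa/s\to0$.

**(T3)** (*Greedy splitting*) Each node independently draws a uniform set of $m$ candidate covariates, where $2\le m\le p$. Among the admissible splits along them, it takes one that maximizes

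$$\frac{n_Ln_R}{(n_L+n_R)^2}\,\mathcal D(\hat P_L,\hat P_R)^2. \tag{2}$$

Here $n_L,n_R$ count the building points in the children, and $\hat P_L,\hat P_R$ are the empirical distributions of their responses. Ties are broken by any measurable rule based on the building sample.

### 2.2 Weighting Function

At a test point $\mathbf x$, a tree puts equal weights on the populating points in the leaf of $\mathbf x$, or on all populating points if that leaf has none. Averaging over trees gives weights $w_{\mathbf x}(\mathbf x_i)$. For a function $g$, we write the target, its estimate and the risk as

$$\tau_g(\mathbf x)=\mathbb E[g(\mathbf Y)\mid\mathbf X=\mathbf x],\qquad \hat\tau_g(\mathbf x)=\sum_iw_{\mathbf x}(\mathbf x_i)g(\mathbf y_i),\qquad R_n(g)=\mathbb E\|\hat\tau_g-\tau_g\|^2.$$

Throughout, $\|\cdot\|$ is the $L^2$ norm under the law of the data.

### 2.3 Distributional Metric

We consider integral probability metrics

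$$\mathcal D(P,Q)=\sup_{f\in\mathcal F}|Pf-Qf|,$$

where $\mathcal F$ is a countable class of Borel functions $\mathcal Y\to[0,1]$. The metrics in Section 4 have this form up to a constant factor, which does not affect the trees. We may assume that $\mathcal F$ is closed under $f\mapsto1-f$. All results of Section 3 assume that $\mathcal D$ gives a good two-sample test, in the following sense.

**(D1)** (*Power*) If $\mathcal D(P,Q)=0$, then $P=Q$.

**(D2)** (*Level*) The empirical distribution $\hat P_k$ of $k$ draws from $P$ satisfies $\sup_P\mathbb E\,\mathcal D(\hat P_k,P)\to0$.

## 3. Theoretical Results

In this section we characterize consistency and then uniform consistency. We then examine how far noise and randomization help a statistic that fails. All proofs are in Appendix A.

A single split cannot see a pure interaction, so we use the additive benchmark from the theory of CART. Let $\mathcal A(V)$ be the set of finite sums

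$$h(\mathbf x)=a_0+\sum_{r\ge1}a_r\mathbb 1(x_{j_r}\le l_r),\qquad \sum_{r\ge1}|a_r|\le V,$$

and let $\mathcal A=\bigcup_V\mathcal A(V)$. The $L^2$ closure of $\mathcal A$ contains every *additive* function, that is, every sum $\sum_jh_j(x_j)$ with square-integrable terms.

We call the forest *additively consistent* at a law if

$$\limsup_n R_n(g)\le\inf_{h\in\mathcal A}\|\tau_g-h\|^2\qquad\text{whenever }\|g\|<\infty.$$

In particular, one fit is then consistent for every additive target, whatever the rest of the conditional distribution does. We call the forest *uniformly additively consistent* over classes of laws $\mathcal P_n$ if

$$\limsup_n\ \sup_{\mathcal P_n}\ \sup_{f\in\mathcal F,\ h\in\mathcal A(1)}\big\{R_n(f)-\|\tau_f-h\|^2\big\}\le0.$$

### 3.1 Consistency

The statistic defines a metric on the response space,

$$\rho(\mathbf y,\mathbf y')=\mathcal D(\delta_{\mathbf y},\delta_{\mathbf y'}).$$

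**Theorem 1.** *The following are equivalent.*

*(a) The forest is additively consistent at every law.*

*(b) $R_n(f)\to0$ for all $f\in\mathcal F$, at every law for which $\mathbf X$ is uniform on $[0,1]^p$ and $\tau_g$ is additive for all bounded $g$.*

*(c) The metric space $(\mathcal Y,\rho)$ is separable.*

When (c) fails, we construct a fixed law with a relevant covariate such that, with probability tending to one, a tree has no split on that covariate. This and all our other negative results remain true if the splits are required to be $\alpha$-regular with $\alpha\le0.2$, as in Ćevid et al. (2022).

### 3.2 Uniform Consistency and the Relationship to CART

A *$\gamma$-tree of depth* $T\le\infty$ consists of functions $f_u\in\mathcal F$ and numbers $r_u$, indexed by the binary words $u$ of length less than $T$, together with points $\mathbf y_\omega$, $\omega\in\{0,1\}^T$, such that

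$$f_u(\mathbf y_\omega)\le r_u\ \text{ if $\omega$ begins with }u0,\qquad f_u(\mathbf y_\omega)\ge r_u+\gamma\ \text{ if $\omega$ begins with }u1.$$

It describes a binary search among responses in which every question has margin $\gamma$. Let $\dim_\gamma(B)$ be the supremum of the depths of $\gamma$-trees with all points in $B\subseteq\mathcal Y$, and put $\dim_\gamma(\emptyset)=-1$.

**Theorem 2.** *The following are equivalent.*

*(a) The forest is uniformly additively consistent over all laws.*

*(b) $\dim_\gamma(\mathcal Y)<\infty$ for every $\gamma>0$.*

*(c) For every $\varepsilon>0$ there is a bounded concave function $\Phi$ on the probability measures on $\mathcal Y$ such that, for all $P,Q$ and $\lambda\in(0,1)$,*

$$\lambda(1-\lambda)\mathcal D(P,Q)^2\le\varepsilon+\Phi\big(\lambda P+(1-\lambda)Q\big)-\lambda\Phi(P)-(1-\lambda)\Phi(Q). \tag{3}$$

The left side of (3) is the population version of (2), and $\Phi$ plays the role of an impurity. For the MMD with mean embedding $\mu$, equality holds with $\varepsilon=0$ and $\Phi(P)=-\|\mu(P)\|_{\mathcal H}^2$. This is the identification of the MMD criterion with CART in a Hilbert space. Theorem 2 shows that every uniformly consistent statistic satisfies a one-sided, approximate form of it.

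### 3.3 Noise and Randomization

The failures above need a response that carries much information about the covariates. Let $I(\mathbf X;\mathbf Y)$ denote the mutual information, and note that a tree has of order $s/\kappa$ leaves.

**Theorem 3.** *(a) For every $\mathcal D$, the forest is additively consistent at each law that is absolutely continuous with respect to the product of the distributions of $\mathbf X$ and $\mathbf Y$.*

*(b) Suppose that $\dim_\gamma(\mathcal Y)=\infty$ for some $\gamma>0$, and let $I_n\ge0$. The forest is uniformly additively consistent over the laws with $I(\mathbf X;\mathbf Y)\le I_n$ if and only if $I_n=o(\log(s/\kappa))$.*

The `drf` software draws a random number of candidates, so a covariate is occasionally offered alone. This gives the random-split property under which Ćevid et al. (2022) prove consistency. For a statistic that fails Theorem 1, the rate of convergence is limited by the probability of this event.

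**Proposition 4.** *Suppose that $(\mathcal Y,\rho)$ is not separable. There are a law as in Theorem 1(b), an indicator function $g$ and constants $c,C>0$ with the following property. If the candidate sets in (T3) are replaced by i.i.d. nonempty sets that equal $\{p\}$ with probability $\pi\le1/2$, then*

$$R_n(g)\ge c\,(\kappa/s)^{C\pi}\qquad\text{for all large }n.$$

For the Poisson rule of the software, $\pi=(1+\mathrm{mtry})e^{-\mathrm{mtry}}/p$, which is exponentially small in mtry.

## 4. Applications

### 4.1 Common Two-Sample Statistics

The two theorems divide statistics into three classes, all of which occur.

| Statistic | Responses | Consistent | Uniformly |
|---|---|---|---|
| MMD with a bounded continuous characteristic kernel | $\mathbb R^d$ | yes | yes |
| Wasserstein-1, max-sliced Wasserstein-1 | $[0,1]^d$ | yes | yes |
| Kolmogorov–Smirnov | $\mathbb N$ | yes | no |
| Any supremum over sets satisfying (D1) and (D2) | $\mathbb R^d$ | no | no |
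| Gaussian MMD maximized over the bandwidth | $\mathbb R^d$ | no | no |

The first row follows from Theorem 2(c). In the second row, $\mathcal F$ is totally bounded in the supremum norm, which gives (D2). The points of a $\gamma$-tree are $\gamma$-separated under $\rho$, so $\dim_\gamma\le d\log_2(C/\gamma)$ for $\gamma\le1$. In the third row the space is countable, but binary search gives $1$-trees of every finite depth.

In the fourth row, (D1) forces $\rho(\mathbf y,\mathbf y')=1$ for all distinct points. This covers the Kolmogorov–Smirnov and Kuiper statistics, their half-space versions, and the best balanced accuracy in a VC class of classifiers satisfying (D1). For such statistics, power against all alternatives itself implies that the forest is inconsistent.

The last statistic is due to Sriperumbudur et al. (2009). Again $\rho$ is a positive constant off the diagonal. A Gaussian kernel with $k(\mathbf y,\mathbf y)=1$ is a mixture of indicators of ellipsoids in each argument. Hence (D2) follows from

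$$\mathrm{MMD}_k(P,Q)^2\le2\sup_{\mathbf y}|(P-Q)k(\mathbf y,\cdot)|\le2\sup_{E\text{ ellipsoid}}|P(E)-Q(E)|. \tag{4}$$

### 4.2 Precisely Measured Responses

Example (1) does not rely on exact determinism. Let $\mathbf X$ be uniform on $[0,1]^p$ and let

$$Y_j=X_j+\sigma U_j\quad(j<p),\qquad Y_p=\beta X_p+Z,$$

with independent noise variables $U_j\sim U(0,1)$ and $Z\sim N(0,1)$. Let $q<1$ be the total variation distance between $N(0,1)$ and $N(\beta,1)$.

**Proposition 5.** *Let $m=p$ and $g(\mathbf y)=y_p$. For the Gaussian MMD with a fixed bandwidth, $R_n(g)\to0$ uniformly in $\sigma\in[0,1]$. For the multivariate Kolmogorov–Smirnov statistic, $\liminf_n R_n(g)\ge\beta^2/12$ whenever*

$$\sigma=\sigma_n\le\tfrac14(1-q)(\kappa/s)^{1/(p-1)}.$$

The value $\beta^2/12$ is the risk of the best constant. With several precisely measured responses, the noise level needs to decrease only slowly for the forest to do no better than this.

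### 4.3 Statistics Recalibrated in Each Node

Ćevid et al. (2022, Appendix A) avoid rescaling the responses in each node, remarking that this encourages repeated splits on the same variables. In fact it makes the forest inconsistent, and so does ranking the responses in each node.

**Proposition 6.** *Let $p=m=2$. Suppose that $\mathcal D(\hat P_L,\hat P_R)$ in (2) is replaced by one of the following.*

*(a) For $d=2$, the Gaussian MMD with a fixed bandwidth, computed after standardizing each response coordinate within the node.*

*(b) For $d=1$, any statistic lying between the Wilcoxon statistic $|(\hat P_L\otimes\hat P_R)(y<y')-\frac12|$ and the Kolmogorov–Smirnov statistic on samples without ties.*

*Then there are a law with uniform covariates and an indicator function $g$ such that $\tau_g$ is additive and $\liminf_n R_n(g)>0$.*

## 5. Conclusion

Power does not decide whether a two-sample statistic can drive a forest. For integral probability metrics, additive consistency is decided by the separability of the point masses, and its uniform version by a dimension from online learning. The results support the use of a kernel and a scaling that are fixed before the tree is grown. They concern exact statistics, a fixed number of covariates and growing leaves. We have not determined sharp rates for the statistics that satisfy both conditions.

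## Appendix A. Derivations and Proofs

### A.1 Population scores

A *box* is a product of intervals of the form $(a,b]$, possibly unbounded. For a box $A$, write $\mathbb P(A)=\mathbb P(\mathbf X\in A)$ and let $P_A$ be the distribution of $\mathbf Y$ given $\mathbf X\in A$. Let $n_A$ be the number of building points in $A$, and $\hat P_A$ the empirical distribution of their responses. The *score* of a split of $A$ is

$$S=\sqrt{\lambda(1-\lambda)}\;\mathcal D(P_{C_L},P_{C_R}),\qquad\lambda=\mathbb P(C_L)/\mathbb P(A),$$

with $S=0$ if $\lambda\in\{0,1\}$. Let $\hat S$ be the square root of (2). For $f\in\mathcal F$,

$$\big|\mathrm{Cov}\big(f(\mathbf Y),\mathbb 1(X_j\le l)\mid\mathbf X\in A\big)\big|=\lambda(1-\lambda)|P_{C_L}f-P_{C_R}f|\le S/2. \tag{5}$$

**Lemma 7.** *Assume (D2). There is a sequence $\eta_n\to0$, not depending on the law, such that the building sample lies with probability at least $1-\eta_n$ in an event $\Omega_n$ on which:*

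*(i) $|n_A-s\mathbb P(A)|\le\eta_ns\mathbb P(A)$ for every box with $\max\{n_A,s\mathbb P(A)\}\ge\kappa$;*

*(ii) $\mathcal D(\hat P_A,P_A)\le\eta_n$ for every box with $n_A\ge\kappa$;*

*(iii) $|\hat S-S|\le\eta_n$ for every admissible split of every box.*

*Proof.* Cut each axis into $s$ slabs of probability $1/s$. A slab contains $k$ or more points with probability at most $1/k!$. So with probability tending to one, every slab contains at most $\log s$ points.

The slabs define at most $(s+1)^{2p}$ grid boxes. Fix $\eta\in(0,1)$. By Chernoff's bounds, a grid box with $s\mathbb P(A)<\kappa/2$ has $n_A<\kappa$, and any other grid box has $|n_A-s\mathbb P(A)|\le\eta s\mathbb P(A)$, except with probability $2e^{-c\eta^2\kappa}$.

Given which points fall in a grid box $A$, their responses are i.i.d. from $P_A$. If $n_A\ge\kappa$ and $n$ is large, (D2) and McDiarmid's inequality give $\mathcal D(\hat P_A,P_A)\le2\eta$, except with probability $e^{-2\eta^2\kappa}$. Since $\kappa/\log s\to\infty$, a union bound covers all grid boxes.

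Any box differs from the smallest grid box containing it only within $2p$ slabs. These hold $o(\kappa)$ points and have probability $o(\kappa/s)$. Hence (i) and (ii) hold with error $O(\eta)+o(1)$, uniformly in the law. Let $\eta$ tend to zero slowly. Applying (i) and (ii) to both children gives (iii), after enlarging $\eta_n$. ∎

From now on we take $\eta_n\ge1/\kappa$, and $n$ so large that $\eta_n\le1/10$ and $s\ge5\kappa$. On $\Omega_n$, part (i) has three consequences.

- Every leaf has probability at least $\kappa/(2s)$, and every other node has probability at least $4\kappa/s$.
- Every box with fewer than $5\kappa$ points has probability less than $10\kappa/s$.
- In a node that is not a leaf, any split with $\lambda\in[1/4,3/4]$ leaves at least a fifth of the points on each side. It is therefore admissible, and $\alpha$-regular for $\alpha\le0.2$.

### A.2 An oracle inequality

For a fixed tree, let $A_t$ be the node at depth $t$ containing $\mathbf X$, or the leaf of $\mathbf X$ if this is reached earlier. Let $S_t$ be the score of the split made at $A_t$, with $S_t=0$ at a leaf. Since $\lambda(1-\lambda)^2+(1-\lambda)\lambda^2=\lambda(1-\lambda)$,

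$$\mathbb E S_t^2=\mathbb E\,\mathcal D(P_{A_{t+1}},P_{A_t})^2. \tag{6}$$

For a given law, define the largest possible average gain as

$$b_T=\sup_{\text{trees}}\ \frac1T\sum_{t<T}\mathbb ES_t^2.$$

**Lemma 8.** *Let $\|g\|<\infty$.*

*(a) Let $T\ge1$ and $h\in\mathcal A(V)$. Let $\tilde g=c_0+\sum_{k\ge1}c_kf_k$ be a finite sum with $f_k\in\mathcal F$ and $\sum_{k\ge1}|c_k|\le W$. Then*

$$R_n(g)\le\|\tau_g-h\|^2+V\|g-\tilde g\|+\frac{pVW}{m}\Big(\sqrt{b_T}+3\eta_n+\sqrt{5\cdot2^T\kappa/s}\Big)+25\eta_n\|g\|^2. \tag{7}$$

*In particular, the forest is additively consistent at every law with $b_T\to0$.*

*(b) Suppose that on $\Omega_n$ a tree has no split along $X_p$. Let $e$ be the $L^2$ distance from $\tau_g$ to the functions of $(x_1,\dots,x_{p-1})$. Then $\sqrt{R_n(g)}\ge e-4\sqrt{\eta_n}\|g\|$, whatever the splitting criterion.*

*Proof.* (a) By Jensen's inequality it suffices to treat one tree. Given its partition, the risk is the sum of an estimation error and the approximation error $\mathbb E\,\mathrm{Var}(\tau_g(\mathbf X)\mid\text{leaf})$.

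*Estimation error.* A leaf $A$ contains $N\sim\mathrm{Bin}(s,\mathbb P(A))$ populating points, and $\mathbb E[\mathbb 1(N>0)/N]\le2/(s\mathbb P(A))$. Treating $N>0$ and $N=0$ separately, the mean squared error in estimating $P_Ag$ is at most

$$P_Ag^2\cdot\min\Big\{1,\frac2{s\mathbb P(A)}\Big\}+2\big(\|g\|^2+P_Ag^2\big)\big(1-\mathbb P(A)\big)^{s-1}.$$

Sum over the leaves with weights $\mathbb P(A)$. The result is always at most $5\|g\|^2$, and on $\Omega_n$ it is at most $20\|g\|^2/\kappa$. This gives the last term of (7).

*Approximation error.* Let $S^*(A)$ be the supremum of the scores of all splits of $A$. Conditionally on $\mathbf X\in A$, we have

$$\mathrm{Var}(\tau_g)\le\mathrm{Var}(\tau_g-h)+2\,\mathrm{Cov}(g,h)\le\mathrm{Var}(\tau_g-h)+V\sqrt{\mathrm{Var}(g-\tilde g)}+VWS^*(A).$$

The second step uses (5) and $\mathrm{Var}(h)\le V^2/4$. The leaves refine the nodes at each depth. So for every $t$, the expected approximation error is at most

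$$\|\tau_g-h\|^2+V\|g-\tilde g\|+VW\,\mathbb ES^*(A_t).$$

Work on $\Omega_n$. An inadmissible split of $A$ has a child of probability less than $10\kappa/s$, so its squared score is at most $10\kappa/(s\mathbb P(A))$. The same bound holds for every split of a leaf. If $A_t$ is a leaf, or if a covariate attaining $S^*(A_t)$ is among the candidates, Lemma 7(iii) therefore gives

$$S^*(A_t)\le S_t+2\eta_n+\sqrt{10\kappa/(s\mathbb P(A_t))}.$$

Given the building sample and $A_t$, this case has probability at least $m/p$. Also $\mathbb E[1/\mathbb P(A_t)]\le2^t$. Allowing for the complement of $\Omega_n$, we obtain

$$\frac mp\,\mathbb ES^*(A_t)\le\mathbb ES_t+3\eta_n+\sqrt{10\cdot2^t\kappa/s}.$$

Average over $t<T$. The tree is independent of the test point, so the average of $\mathbb ES_t$ is at most $\sqrt{b_T}$. This proves (7).

The span of $\mathcal F\cup\{1\}$ is dense in $L^2(P_{\mathbf Y})$. Otherwise some $u\ne0$ is orthogonal to it, and normalizing $u_+P_{\mathbf Y}$ and $u_-P_{\mathbf Y}$ gives two distributions that violate (D1). If $b_T\to0$, additive consistency now follows from (7) by letting $n\to\infty$, then $T\to\infty$, then $\tilde g\to g$.

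(b) Replace the estimate of each tree whose building sample is outside $\Omega_n$ by zero. The resulting forest does not depend on $x_p$. Given its partition, the estimate of a tree has second moment at most $(1+\sqrt5)^2\|g\|^2\le16\|g\|^2$. By Jensen's inequality, the replacement changes the forest by at most $16\eta_n\|g\|^2$ in mean square. ∎

### A.3 Bounds on the average gain

**Lemma 9.** *For any $\mathcal Y$-valued $\mathbf Y'$ defined jointly with $(\mathbf X,\mathbf Y)$,*

$$b_T\le6\,\mathbb E\rho(\mathbf Y,\mathbf Y')+\frac{3I(\mathbf X;\mathbf Y')}{2T}.$$

*Proof.* Fix a tree and let $Q_t$ be the distribution of $\mathbf Y'$ given $A_t$. We have $\mathcal D(P_{A_t},Q_t)\le\mathbb E[\rho(\mathbf Y,\mathbf Y')\mid A_t]\le1$, so $\mathbb E\,\mathcal D(P_{A_t},Q_t)^2\le\mathbb E\rho(\mathbf Y,\mathbf Y')$.

The metric $\mathcal D$ is at most the total variation distance. Pinsker's inequality and the chain rule give

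$$\sum_{t<T}\mathbb E\,\mathcal D(Q_{t+1},Q_t)^2\le\frac12\sum_{t<T}\mathbb E\,\mathrm{KL}(Q_{t+1}\,\|\,Q_t)=\frac12I(A_T;\mathbf Y')\le\frac12I(\mathbf X;\mathbf Y').$$

Now use (6), the triangle inequality and $(a+b+c)^2\le3(a^2+b^2+c^2)$. ∎

The second bound does not refer to covariates. A *mixture tree* for $P$ is a finite binary tree with a probability measure at each node and $P$ at the root. The measure at an inner node is $\lambda P_L+(1-\lambda)P_R$ for some $\lambda\in(0,1)$, where $P_L,P_R$ are the measures at its children. The *gain* of the node is $\lambda(1-\lambda)\mathcal D(P_L,P_R)^2$.

Mark some inner nodes, at most $T$ on any path from the root. Walk down from the root, turning left with probability $\lambda$ at each node. Let $U_T(P)$ be the supremum, over trees and markings, of the expected total gain of the marked nodes visited.

**Lemma 10.** *If $\gamma\le1$ and $D=\dim_\gamma(\mathcal Y)<\infty$, then*

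$$U_T(P)\le2\gamma T+\sqrt{2TD\log(3T/\gamma)}.$$

*Proof.* At the end of the walk, draw $\mathbf Y$ from the measure at the leaf. At the $t$-th marked node visited, choose $f_t\in\mathcal F$ with $(P_L-P_R)f_t\ge\mathcal D(P_L,P_R)-\gamma$, and put $\xi_t=\mathbb 1(\text{left turn})-\lambda$. If there is no such node, put $\xi_t=0$ and let $f_t$ be a fixed member of $\mathcal F$. The $\xi_t$ are martingale differences. Given the node, $\xi_tf_t(\mathbf Y)$ has mean $\lambda(1-\lambda)(P_L-P_R)f_t$. Since $\mathcal D\le1$, the expected total gain is at most

$$\gamma T+\mathbb E\sum_{t=1}^T\xi_tf_t(\mathbf Y). \tag{8}$$

We approximate $f_t(\mathbf Y)$ by numbers $v_t\in[0,1]$, maintaining a set $B\ni\mathbf Y$ that starts as $\mathcal Y$. At step $t$, let $B_i=\{\mathbf y\in B:\lfloor f_t(\mathbf y)/\gamma\rfloor=i\}$, and call $i$ *full* if $\dim_\gamma(B_i)=\dim_\gamma(B)$. Two full indices differ by at most one, since otherwise $f_t$ would join their $\gamma$-trees into a deeper one. Let $i$ be the index with $\mathbf Y\in B_i$.

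- If $i$ is full, keep $B$ and put $v_t=\min\{1,(i_0+1)\gamma\}$, where $i_0$ is the least full index.
- Otherwise, record the pair $(t,i)$, put $v_t=i\gamma$ and replace $B$ by $B_i$.

In both cases $|f_t(\mathbf Y)-v_t|\le\gamma$. Each record lowers the dimension of $B$, so there are at most $D$ records. The number of possible lists of records is at most $(1+T(1+1/\gamma))^D\le(3T/\gamma)^D$.

For a fixed list, these rules determine $v_t$ from $f_1,\dots,f_t$ without reference to $\mathbf Y$. We put $v_t=0$ if they give no value. Thus $\sum_t\xi_tv_t$ is a martingale with increments in $[-1,1]$. By the Azuma–Hoeffding bound, its maximum over the lists has expectation at most $\sqrt{2TD\log(3T/\gamma)}$. Substituting in (8) proves the lemma. ∎

### A.4 Hiding a covariate

**Lemma 11.** *If $(\mathcal Y,\rho)$ is not separable, then for some $\gamma>0$ there is a $\gamma$-tree of infinite depth for which $\omega\mapsto\mathbf y_\omega$ is Borel.*

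*Proof.* For some $\gamma>0$ there is an uncountable set $E$ whose points have pairwise $\rho$-distance greater than $\gamma$. Since $\mathcal F$ is countable, $\mathcal Y$ has a Polish topology with the same Borel sets in which every $f\in\mathcal F$ is continuous (Kechris, 1995, Theorem 13.11). Fix a complete metric for this topology.

Start with $E_\emptyset=E$. An uncountable set $E_u\subseteq E$ contains two distinct condensation points $\mathbf y,\mathbf y'$ of itself. Choose $f_u\in\mathcal F$ with $f_u(\mathbf y')-f_u(\mathbf y)>\gamma$. Intersect $E_u$ with small neighborhoods of these two points. This gives uncountable sets $E_{u0},E_{u1}$ of diameter at most $2^{-|u|}$ and a number $r_u$, with $f_u\le r_u$ on $E_{u0}$ and $f_u\ge r_u+\gamma$ on $E_{u1}$.

The closures of the sets along a sequence $\omega$ meet in a single point $\mathbf y_\omega$, which depends continuously on $\omega$. The inequalities pass to the closures by continuity. ∎

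Take a $\gamma$-tree of depth $T$. For $x\in[0,1]$, let $\mathbf y(x)=\mathbf y_\omega$, where $\omega$ consists of the first $T$ binary digits of $x$. Fix $f_*\in\mathcal F$ and $\mathbf z_0,\mathbf z_1\in\mathcal Y$ with $\Delta=f_*(\mathbf z_1)-f_*(\mathbf z_0)>0$. For $\theta\in(0,1/2]$, put $\varepsilon=\theta\gamma/(32p)$. Let $\mathbf X$ be uniform on $[0,1]^p$, and let $\mathbf Y$ have the conditional distribution

$$\frac{\theta}{p-1}\sum_{j<p}\delta_{\mathbf y(x_j)}+(1-\theta)\delta_{\mathbf z_0}+\varepsilon\,\mathbb 1(x_p>\tfrac12)\,(\delta_{\mathbf z_1}-\delta_{\mathbf z_0}). \tag{9}$$

Under this law, $\tau_g$ is additive for every bounded $g$.

**Lemma 12.** *Suppose that $\log_2(s/\kappa)+4\le T\le\infty$ and $\eta_n<\varepsilon/4$. Under (9) and on $\Omega_n$, every non-leaf node with a candidate other than $X_p$ is split along such a candidate, with $\hat S\ge\varepsilon/2$. In particular, under (T3),*

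$$\sqrt{R_n(f_*)}\ge\varepsilon\Delta/2-4\sqrt{\eta_n}. \tag{10}$$

*Proof.* A split of a box along $X_p$ changes only the last term of (9). Its score is therefore at most $\varepsilon/2$.

Fix $j<p$, and let $J\subseteq[0,1]$ be the $j$-th side of the node. Then $|J|\ge4\kappa/s$. The middle half of $J$ contains a dyadic interval $[a,b]$ of length greater than $|J|/8$. Its binary word $u$ has length less than $T$. Put $c=(a+b)/2$ and $\varphi(x)=f_u(\mathbf y(x))$. Then $\varphi\le r_u$ on $(a,c)$ and $\varphi\ge r_u+\gamma$ on $(c,b)$.

Let $\bar\varphi$ be the mean of $\varphi$ on $J$, and define

$$G(l)=\frac1{|J|}\int_{J\cap(-\infty,l]}(\varphi-\bar\varphi).$$

Then

$$G(b)-2G(c)+G(a)=\frac1{|J|}\Big(\int_c^b\varphi-\int_a^c\varphi\Big)\ge\frac\gamma{16}.$$

So $|G(l)|\ge\gamma/64$ for some $l\in\{a,b,c\}$. The covariates are independent within the node, so the covariance in (5), with $f=f_u$, equals $\theta G(l)/(p-1)$. The split at $l$ thus has score at least $\varepsilon$. It is admissible because $\lambda\in[1/4,3/4]$.

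By Lemma 7(iii), this split has $\hat S>3\varepsilon/4$, while every admissible split along $X_p$ has $\hat S<3\varepsilon/4$. This proves the first claim. Since $m\ge2$, every node has a candidate other than $X_p$, and (10) follows from Lemma 8(b). ∎

### A.5 Proofs for Section 3

**Proof of Theorem 1.** Clearly (a) implies (b).

If (c) fails, use the infinite tree of Lemma 11 in (9). This gives one fixed law for which (10) holds for all large $n$, so (b) fails.

Suppose that (c) holds, and fix a law and $\delta>0$. Countably many $\rho$-balls of radius $\delta$ cover $\mathcal Y$, and they are Borel because $\mathcal F$ is countable. Some $K$ of them have total probability at least $1-\delta$. Let $\mathbf Y'$ be the center of the first of these balls that contains $\mathbf Y$, or the first center if there is none. Then $\mathbb E\rho(\mathbf Y,\mathbf Y')\le2\delta$ and $I(\mathbf X;\mathbf Y')\le\log K$. Since $\delta$ is arbitrary, Lemma 9 gives $b_T\to0$, and Lemma 8(a) gives (a). ∎

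**Proof of Theorem 2.** *(b) implies (c).* Write $M=\lambda P+(1-\lambda)Q$. Joining mixture trees for $P$ and $Q$ below an unmarked root shows that $U_k$ is concave. Marking the root instead gives

$$U_{k+1}(M)\ge\lambda(1-\lambda)\mathcal D(P,Q)^2+\lambda U_k(P)+(1-\lambda)U_k(Q).$$

The function $\Phi=T^{-1}\sum_{k<T}U_k$ is bounded and concave. Averaging the last inequality over $k<T$ and using $U_0=0$, we obtain (3) with $U_T(M)/T$ in place of $\varepsilon$. By Lemma 10, this is at most $\varepsilon$ for all $M$ if we choose $\gamma$ small and then $T$ large.

*(c) implies (a).* Summing (3) along a tree gives $b_T\le\varepsilon+(\sup\Phi-\inf\Phi)/T$ for every law. Apply (7) with $\tilde g=g=f$ and $V=W=1$. Let $n\to\infty$, then $T\to\infty$, then $\varepsilon\to0$.

*(a) implies (b).* We first note a partition property. If the points of a $\gamma$-tree of depth $a+b$ are colored red and blue, there is a red $\gamma$-tree of depth $a$ or a blue one of depth $b$. This is clear for $a=0$. For $a\ge1$, suppose there is no blue tree of depth $b$. By induction, both halves contain red trees of depth $a-1$, and the root joins them. Consequently, every finite partition of a set of infinite dimension has a part of infinite dimension.

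Suppose that $\dim_\gamma(\mathcal Y)=\infty$, and fix $\theta,\varepsilon,f_*,\Delta$ as in (9). By the partition property, there is a set $B$ with $\dim_\gamma(B)=\infty$ on which $f_*$ varies by at most $\varepsilon\Delta/4$. For each $n$, use in (9) a $\gamma$-tree in $B$ of depth $T=\lceil\log_2(s/\kappa)\rceil+4$.

For a suitable constant $a_0$, the function $h=a_0+\varepsilon\Delta\mathbb 1(x_p>\frac12)$ lies in $\mathcal A(1)$ and satisfies $\|\tau_{f_*}-h\|\le\varepsilon\Delta/4$. By (10),

$$\liminf_n\big\{R_n(f_*)-\|\tau_{f_*}-h\|^2\big\}\ge\tfrac3{16}\varepsilon^2\Delta^2>0. \tag{11}$$

Hence (a) fails. ∎

**Proof of Theorem 3.** (a) Let $r$ be the density of the law with respect to the product distribution, and fix $K>0$. Put $\mathbf Y'=\mathbf Y$ if $r(\mathbf X,\mathbf Y)\le K$, and otherwise draw $\mathbf Y'$ independently from $P_{\mathbf Y}$. Given $\mathbf X$, the variable $\mathbf Y'$ has density at most $K+1$ with respect to $P_{\mathbf Y}$. Hence $I(\mathbf X;\mathbf Y')\le\log(K+1)$. Also $\mathbb P(\mathbf Y'\ne\mathbf Y)\to0$ as $K\to\infty$. Lemma 9 gives $b_T\to0$, and Lemma 8(a) applies.

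(b) Suppose that $I_n=o(\log(s/\kappa))$. Take $T=\lfloor\frac12\log_2(s/\kappa)\rfloor$ and $\mathbf Y'=\mathbf Y$ in Lemma 9. Then $b_T\le3I_n/(2T)\to0$ and $2^T\kappa/s\to0$, so (7) gives uniform additive consistency.

Otherwise, there is $\theta\in(0,1/2]$ with $I_n\ge2\theta\log(s/\kappa)$ for infinitely many $n$. Use this $\theta$ for the laws in (11). Their responses take finitely many values, with entropy at most

$$\log3+\theta T\log2\le\theta\log(s/\kappa)+3.$$

These laws therefore satisfy $I(\mathbf X;\mathbf Y)\le I_n$ infinitely often, and (11) rules out uniform additive consistency. ∎

**Proof of Proposition 4.** Use (9) with an infinite tree, and let $g$ be the indicator of $\{\mathbf z_1\}$. The map $\omega\mapsto\mathbf y_\omega$ is injective, so $\tau_g=\varepsilon\mathbb 1(x_p>\frac12)$ almost everywhere.

Condition on a building sample in $\Omega_n$, and follow the path of a point $\mathbf x$. As long as the candidate set is not $\{p\}$, Lemma 12 gives a split along another covariate with $\hat S\ge\varepsilon/2$. Each such split removes at least a fraction $\varepsilon^2/4$ of the points. So a path has at most $K=4\varepsilon^{-2}\log(s/\kappa)$ of them.

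With probability at least $(1-\pi)^K$, the leaf $A$ of $\mathbf x$ is therefore uncut along $X_p$. In that case $P_Ag=\varepsilon/2$, and the expected estimate of the tree is at least $\varepsilon/4$ for large $n$. All estimates are nonnegative, so

$$\mathbb E\hat\tau_g(\mathbf x)\ge\tfrac18\varepsilon(1-\pi)^K.$$

The target vanishes for $x_p\le1/2$, and $1-\pi\ge e^{-2\pi}$. The claim follows with $c=\varepsilon^2/128$ and $C=16/\varepsilon^2$. ∎

### A.6 Proofs for Section 4

**Proof of Proposition 5.** For the MMD, equality in (3) gives $b_T=O(1/T)$ uniformly over laws. For every $\sigma\le1$, the distribution of $\mathbf Y$ is at most $2^{p-1}$ times the fixed measure $U[0,2]^{p-1}\otimes P_{Y_p}$. So the approximation $\tilde g$ in (7) can be chosen independently of $\sigma$. The same holds for $h$, since $\tau_g=\beta x_p$. This proves the first claim.

For the Kolmogorov–Smirnov statistic, every split along $X_p$ has score at most $q/2$, by the convexity of total variation. On $\Omega_n$, a non-leaf node has a side $j<p$ of length $\ell\ge(\kappa/s)^{1/(p-1)}$. Split this side at its midpoint $c$. The event $\{Y_j\le c\}$ has probability zero in the right child. In the left child it has probability at least $1-2\sigma/\ell\ge(1+q)/2$. This admissible split has score at least $(1+q)/4>q/2$.

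For large $n$, Lemma 7(iii) thus excludes all splits along $X_p$. Lemma 8(b) applies with $e^2=\beta^2/12$. ∎

**Proof of Proposition 6.** In both cases we show, by induction from the root, that on $\Omega_n$ all nodes have the form $J\times[0,1]$. We compare the split at the midpoint of $J$ with the splits along $X_2$. Lemma 8(b) then finishes the proof.

(a) Let $Y_1=X_1$, let $Y_2$ be Bernoulli with mean $\frac12+\varepsilon\mathbb 1(X_2>\frac12)$, where $\varepsilon\le1/4$, and let $g=\mathbb 1(y_2=1)$. Apply Lemma 7 to the VC class of ellipses and quadrants. The standardized statistic is a Gaussian MMD with a diagonal bandwidth matrix. By (4), its square is at most $2\varepsilon+o(1)$ for all admissible splits along $X_2$.

For the midpoint split, Lemma 7 shows that the standardized empirical distributions in the children converge weakly, uniformly over nodes, to

$$U[-\sqrt3,0]\otimes Q\qquad\text{and}\qquad U[0,\sqrt3]\otimes Q,$$

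where $Q$ has two atoms. The kernel is a product, and its second factor has integral at least $1/2$ under $Q\otimes Q$. The limiting squared MMD is therefore at least half of that between the two uniform distributions. This is a positive constant not depending on $\varepsilon$. So for small $\varepsilon$ and large $n$, the midpoint split has the larger criterion.

(b) Let $Y=X_1+\xi$, where $\xi$ is Bernoulli with mean $0.1\cdot\mathbb 1(X_2>\frac12)$, and let $g=\mathbb 1(y>1)$. Apply Lemma 7 to half-lines. Every admissible split along $X_2$ has $\hat S\le0.05+o(1)$.

For the midpoint split and large $n$, at least 90% of the responses in the left child have $\xi=0$. These lie below all responses in the right child. The Wilcoxon statistic is thus at least $0.4$, and $\hat S\ge0.2-o(1)$. ∎
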